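# How many negations does it take to replace the accuracy?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nock showed that building a set of function-free Horn clauses becomes intractable when the accuracy is replaced by separate requirements on the two kinds of error, however many clauses are allowed. We ask how much negation must be added to the formalism to undo this. If some Horn program meets $m$ error budgets, $m$ being fixed, we build in polynomial time a program that meets all of them and negates only $\lceil\log_2 m\rceil$ predicates. In particular, one negation suffices to dominate the whole ROC convex hull of Horn programs, with neither randomization nor approximation. We then determine the exact trade-off when the budgets may be exceeded by a factor $\rho$. The classifier must be allowed to fall from 1 to 0 exactly $m-\lceil m/k\rceil$ times along a chain of examples, where $k=\min\{m,\lceil 1/(\rho-1)\rceil\}$. Hence a tolerance below 2 saves at most one negation, whereas tolerance 2 saves all of them. The algorithms are unconditional. Their optimality is proved under $P\neq NP$ for two exact budgets, and under the Small-Set Expansion Hypothesis in general. When $m$ is part of the input, $\log_2 m+\log_2\log_2 n+O(1)$ negations suffice on $n$ examples, and achieving $(1-\varepsilon)\log_2 m$ is NP-hard.

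## 1. Introduction

The user of a classifier seldom has a single demand. False alarms and missed detections have separate budgets, and the detection rate may have to be guaranteed on each of several subpopulations. Nock [16] studied the computational effect of such demands in Inductive Logic Programming (ILP). His hypotheses are sets of unary function-free Horn clauses of unrestricted size. For these, maximizing the accuracy is a minimum cut problem [17] (see [22] for other propositional classes). Yet he proved that bounding the precision or the recall as well, reaching a prescribed point of the Receiver Operating Characteristic (ROC) space, or maximizing the product of the by-class accuracies is intractable. Adding clauses does not help, and he closed by asking what happens when monotonicity is removed.

Removing it altogether lets a program memorize the sample. We therefore remove it gradually. We keep the best Horn program as the benchmark, and ask *how many negations* an efficient algorithm needs in order to do as well on every criterion. By a theorem of Markov [14], this number is governed by the *decrease* of the classifier, the largest number of times it falls from 1 to 0 along a chain of examples.

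Earlier work relaxes the problem in other ways. Provost and Fawcett [18] reach the ROC convex hull with randomized classifiers. Cotter, Gupta and Narasimhan [7] derandomize such classifiers by hashing, which preserves the rates approximately and does not control the decrease. Flach and Wu [9] repair concavities of a ROC curve by reversing part of a ranking. Blais et al. [6] study the learning of circuits with few negations, for the accuracy under the uniform distribution. The closest technique comes from budgeted matching [4,11], where solutions of a relaxation are patched together to give approximation schemes. We know of no earlier result relating the number of criteria to the number of negations.

The argument has three parts. First, we show that each criterion after the first costs one unit of decrease. This holds for arbitrary rational costs, with no loss in any budget, and also when the benchmark itself uses negation.

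Then, we let the budgets be exceeded by a factor $\rho$. The required decrease is a step function of $\rho$, and we locate all of its steps.

Finally, we return to the ROC analysis. One ordering of the examples yields a short list of programs with a single negation, which serves simultaneously for all criteria that never reward an error.

The next section presents the formalism. Section 3 states the problems and the tools, and Section 4 gives the results. Proofs are gathered in two appendices: the first contains the construction common to the algorithms, and the second the proofs of the theorems.

## 2. Horn programs and negation

We use the unary setting of [16]. An *observation* is the set of those predicates $a_1(.),a_2(.),\dots$ that hold for some constant, and observations are ordered by inclusion. A *sample* $X$ consists of $n$ distinct observations, labeled by a target concept $c:X\to\{0,1\}$. Every finite partial order arises as a sample: take one predicate for each element, and describe $x$ by the elements $y\le x$. We therefore specify samples by their orders.

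A *program* is a finite non-recursive set of clauses in one variable. It defines the inferred predicate $q$, and possibly auxiliary predicates. Bodies may contain negated literals, evaluated by negation as failure. The *number of negations* of a program is the number of distinct predicates that occur negated. A *Horn program* has none. Horn programs compute exactly the nondecreasing classifiers, constants included.

**Definition 1.** A *fall* of $h:X\to\{0,1\}$ along a chain $x_1<\dots<x_s$ is an index $i$ with $h(x_i)=1$ and $h(x_{i+1})=0$. The *decrease* $\operatorname{dec}(h)$ is the largest number of falls along a chain of $X$.

**Lemma 2.** *We have $\operatorname{dec}(h)\le d$ iff there is $b:X\to\{0,\dots,d\}$ such that $b$ and $b+h$ are both nondecreasing.*

**Proof.** Such a $b$ increases at every fall. Conversely, let $b(x)$ be the largest number of falls along a chain ending at $x$. For $x<y$, we have $b(y)\ge b(x)+\max\{0,h(x)-h(y)\}$. □

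This $b$ is computable by dynamic programming. The next lemma is Markov's theorem, whose proof we recall in our terms.

**Lemma 3** (Markov [14]). *A program with $t$ negations has decrease at most $2^t-1$. Conversely, given $h$ with $\operatorname{dec}(h)=d$, one can write in polynomial time a program with at most $\lceil\log_2(d+1)\rceil$ negations that agrees with $h$ on $X$ and has decrease $d$ over all observations.*

**Proof.** The first statement is clear for $t=0$. Otherwise, some negated predicate depends on no negated literal. Along a chain it is first false and then true, and on each part its negation can be replaced by a constant. By induction there are at most $2(2^{t-1}-1)+1$ falls.

For the converse, let $t=\lceil\log_2(d+1)\rceil$. The function $g=2b+h$ is nondecreasing, and $g\le 2d+1<2^{t+1}$. Extend it to any observation by taking the maximum over the examples below it, or 0 if there is none. Each predicate "$g\ge j$", for $1\le j<2^{t+1}$, is defined by at most $n$ Horn clauses.

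Now define the binary digits $D_t,\dots,D_0$ of $g$ in this order. For each setting of $D_t,\dots,D_{i+1}$, of numerical value $v$, write a clause inferring $D_i$ from that setting and from "$g\ge v+2^i$". Only $D_t,\dots,D_1$ are negated, and $q=D_0$. Every fall increases $\lfloor g/2\rfloor$, which is at most $d$. □

## 3. Replacement criteria and the tools

### 3.1. Several budgets

A *criterion* is a cost function $w_j:X\to\mathbb Q_{\ge0}$. Given $m$ criteria and $\varphi:X\to[0,1]$, let

$$\operatorname{err}_j(\varphi)=\sum_{x\in X}w_j(x)\,|\varphi(x)-c(x)|,\qquad \operatorname{err}=(\operatorname{err}_1,\dots,\operatorname{err}_m).$$

This is an affine function of $\varphi$. We say that $\varphi$ *meets* a budget vector $B\in\mathbb Q_{\geq 0}^m$ if $\operatorname{err}(\varphi)\le B$ in every coordinate. A *mixture*, that is, a probability distribution over classifiers, meets $B$ if its average does.

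The weights $FP$ and $FN$ of the false positives and false negatives are of this form, and so are their restrictions to subpopulations. The precision constraint $FP\le\zeta(TP+FP)$ of [16] is the budget $(1-\zeta)FP+\zeta FN\le\zeta W^+$, where $W^+$ is the total weight of the positive examples.

**Problem 1.** *Given $m$ budgets that some Horn program meets, how many negations does a polynomial-time algorithm need to meet them?*

### 3.2. Budgets with a tolerance

One may prefer a simpler program that exceeds the budgets a little.

**Problem 2.** *How does the answer change if the program need only meet $\rho B$, for a fixed $\rho\ge1$?*

### 3.3. The ROC analysis and single criteria

Call a loss $\Gamma(FP,FN)$ *monotone* if it is nondecreasing in both arguments. We allow the value $+\infty$, to express constraints. Monotone losses cover the error under constraints 2, 4 and 5 of [16], its ROC problem, and the maximization of $(1-FPR)\times TPR$. They do not cover constraints 1 and 3, which can be satisfied by making additional errors, nor the syntactic constraints 6 and 7.

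**Problem 3.** *How many negations are needed to do as well as the best Horn program for a monotone loss?*

### 3.4. Basic tools for the results

We measure programs by their decrease, which is finer than their number of negations.

**Definition 4.**

- *Name*: Match$(m,\rho,d,d')$.
- *Instance*: A labeled sample, $m$ criteria, and a budget vector $B$ that is promised to be met by some classifier of decrease at most $d$.
- *Task*: Find a classifier of decrease at most $d'$ that meets $\rho B$.

We call this problem *NP-hard* if it is NP-hard to distinguish inputs satisfying the promise from inputs for which the task has no solution. Outputs can be checked efficiently, so this excludes a polynomial-time algorithm unless $P=NP$. We call a problem *SSE-hard* if it is NP-hard under the following hypothesis. Here a regular weighted graph on $V$ is identified with its symmetric random walk matrix $G$. Measures and inner products refer to the uniform distribution.

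**Small-Set Expansion Hypothesis** (Raghavendra and Steurer [19]). *For every $\eta>0$ there is $\delta>0$ for which it is NP-hard to distinguish the following cases.*

- *Yes: some $S\subseteq V$ of measure $\delta$ has $\langle 1_S,G1_S\rangle\ge(1-\eta)\delta$.*
- *No: every $S\subseteq V$ of measure $\delta$ has $\langle 1_S,G1_S\rangle\le\eta\delta$.*

Our algorithms solve a linear relaxation and round it with a common shift, a standard device [5]. A random shift meets the budgets only on average. We instead let the shift increase along the sample. Each full turn of the shift costs one fall, and a topological argument shows that $m-1$ turns suffice.

## 4. Results

### 4.1. Several budgets

**Theorem 5.** *For fixed $m\ge1$ and any $d\ge0$, Match$(m,1,d,d+m-1)$ is solvable in polynomial time. It is enough that $B$ be met by a mixture of classifiers of decrease at most $d$.*

The running time is $(n+1)^{m^2}$ times a fixed polynomial in the input size. The surcharge $m-1$ depends on neither $n$, $d$ nor the costs, and it cannot be lowered.

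**Theorem 6.** *For fixed $m\ge2$ and $d\ge0$, Match$(m,1,d,d+m-2)$ is SSE-hard. For $m=2$ it is NP-hard. Both statements hold when the criteria are the false positives and the false negatives on $m-1$ disjoint groups.*

Taking $d=0$ and applying Lemma 3 answers Problem 1: **$m$ criteria cost $\lceil\log_2m\rceil$ negations.** The tractability of the accuracy is the case $m=1$. The hardness of the ROC problem in [16] corresponds to the lower bound for $m=2$.

### 4.2. Budgets with a tolerance

**Theorem 7.** *Fix $m\ge2$ and a rational $\rho\ge1$. Let*

$$k=\min\Big\{m,\Big\lceil\frac1{\rho-1}\Big\rceil\Big\},\qquad e=m-\Big\lceil\frac mk\Big\rceil,$$

*with $k=m$ if $\rho=1$.*

(i) *Match$(m,\rho,0,e)$ is solvable in polynomial time, even if $B$ is only met by a mixture of Horn programs.*

(ii) *If $\rho<2$, then Match$(m,\rho,0,e-1)$ is SSE-hard.*

(iii) *If $\rho<2$, there is an instance on which a mixture of Horn programs meets $B$, and every classifier meeting $\rho B$ has decrease at least $e$.*

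The answer to Problem 2 is thus $\lceil\log_2(e+1)\rceil$ negations. Against mixtures, point (iii) shows that it is optimal without any complexity assumption. For $m=12$, the values are as follows.

| $\rho$ | $[1,\frac{12}{11})$ | $[\frac{12}{11},\frac65)$ | $[\frac65,\frac43)$ | $[\frac43,\frac32)$ | $[\frac32,2)$ | $[2,\infty)$ |
|---|---|---|---|---|---|---|
| Decrease | 11 | 10 | 9 | 8 | 6 | 0 |
| Negations | 4 | 4 | 4 | 4 | 3 | 0 |

For every $\rho<2$ we have $e\ge\lfloor m/2\rfloor$, so at least $\lceil\log_2m\rceil-1$ negations remain necessary. They all become unnecessary at $\rho=2$.

### 4.3. The ROC analysis and single criteria

**Theorem 8.** *Given a weighted sample, one can compute in polynomial time a linear extension $x_1,\dots,x_n$ of its order with the following property. For every mixture of Horn programs, some classifier that accepts exactly the union of an interval and a final segment of this list, each possibly empty, has no larger $FP$ and no larger $FN$.*

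There are $O(n^3)$ such classifiers, and each needs at most one negation. Trying them all answers Problem 3: one negation suffices for every monotone loss computable in polynomial time. This is consistent with [16], since the algorithm does not decide whether a Horn program achieves a given loss.

### 4.4. Beyond a fixed number of criteria

The logarithmic law persists when $m$ grows, and its lower bound then needs no special hypothesis.

**Theorem 9.** *Let $m$ be part of the input.*

(i) *Match$(m,1,d,d+m\lceil\log_2n\rceil)$ is solvable in polynomial time.*

(ii) *For each fixed $0<\varepsilon<1$, Match$(m,1,0,\lfloor m^{1-\varepsilon}\rfloor)$ is NP-hard, even when $n\le6m$.*

Against Horn programs, $\log_2m+\log_2\log_2n+O(1)$ negations therefore suffice, while $(1-\varepsilon)\log_2m$ do not unless $P=NP$.

The statistical price of Theorem 5 is also limited. On a domain whose largest antichain has size $W$, Horn programs have VC-dimension $W$. A set shattered by classifiers of decrease at most $m-1$ contains no chain of $2m$ elements, so it is a union of $2m-1$ antichains. The dimension thus grows by a factor of at most $2m-1$.

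## 5. Conclusion

The intractability found in [16] resists any number of additional clauses, but one negation overcomes it for all monotone losses. More generally, each criterion after the first costs one fall, and Theorem 7 gives the exact exchange rate between falls and tolerance.

Two limitations remain. The sharp computational lower bounds for fixed $m$ rest on the Small-Set Expansion Hypothesis, except for two exact budgets. The hypothesis enters only through the layered graph problem of Definition 13. Jansen and Ohnesorge [12] recently obtained the NP-hardness of a closely related problem, which suggests that it can be removed; we do not use their result. Also, we do not know whether the factor $\log_2 n$ in Theorem 9(i) is necessary.

## Appendix A. The global construction

### A.1. Relaxation and shifts

Consider the following linear system in $\varphi,b:X\to\mathbb R$:

$$0\le\varphi\le1,\quad 0\le b\le d,\quad b\text{ and }b+\varphi\text{ nondecreasing},\quad \operatorname{err}(\varphi)\le B.\tag{A.1}$$

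By Lemma 2 and averaging, it is feasible whenever a mixture of classifiers of decrease at most $d$ meets $B$. Compute a rational solution, and define for each *shift* $\theta\in\mathbb R$

$$h_\theta(x)=\lfloor b(x)+\varphi(x)+\theta\rfloor-\lfloor b(x)+\theta\rfloor\in\{0,1\}.$$

The map $\theta\mapsto h_\theta$ has period 1. It is constant on each of at most $2n+1$ half-open intervals with rational endpoints that partition $[0,1)$. Since $\int_0^1\lfloor z+\theta\rfloor\,d\theta=z$ for all real $z$, we have

$$\int_0^1\operatorname{err}(h_\theta)\,d\theta=\operatorname{err}(\varphi)\le B.\tag{A.2}$$

Fix a linear extension $x_1,\dots,x_n$ of $X$. The *patch* of a sequence $\theta_1,\dots,\theta_n\in[0,1)$ is the classifier $h(x_i)=h_{\theta_i}(x_i)$. A *descent* of the sequence is an index $i$ with $\theta_i>\theta_{i+1}$.

**Lemma 10.** *The patch of a sequence with $\Delta$ descents has decrease at most $d+\Delta$.*

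**Proof.** Let $\theta'_i$ be $\theta_i$ plus the number of descents smaller than $i$. Then $0\le\theta'_1\le\dots\le\theta'_n<\Delta+1$. The function $b'(x_i)=\lfloor b(x_i)+\theta'_i\rfloor$ is nondecreasing on $X$, with values in $\{0,\dots,d+\Delta\}$. By periodicity, $b'(x_i)+h(x_i)=\lfloor b(x_i)+\varphi(x_i)+\theta'_i\rfloor$, which is also nondecreasing on $X$. Apply Lemma 2. □

### A.2. Averages are attained with few descents

Let $\Theta$ be a finite totally ordered alphabet, with a step function $V_\theta:[0,n)\to\mathbb R^m$ for each letter. A *word* is a right-continuous function $\tau:[0,n)\to\Theta$ with finitely many jumps. Its *value* is $\int_0^nV_{\tau(u)}(u)\,du$. Its *descents* are the points $u>0$ with $\tau(u^-)>\tau(u)$.

**Lemma 11.** *Let $y$ be the average value of $k$ constant words, repetitions being allowed. Then $y$ is the value of a word with at most $m-\lceil m/k\rceil$ descents.*

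For two letters, this is close to the theorem of Stromquist and Woodall [21], from whom we take the idea of splitting repeatedly and keeping the simplest share. The splitting step adapts Alon's proof of the necklace theorem [1]. We use Dold's theorem [15, Section 6.2]: *there is no continuous $\mathbb Z_p$-equivariant map from an $(N-1)$-connected $\mathbb Z_p$-space to a free $\mathbb Z_p$-complex of dimension at most $N-1$.*

**Proof.** It suffices to prove the following claim.

*Let $p$ be prime. If $ps$ words have average value $y$ and $\Delta$ descents in total, then some $s$ words have average value $y$ and $\Delta'\le(\Delta+(p-1)m)/p$ descents in total.*

Indeed, the inequality reads $m-\Delta'\ge(m-\Delta)/p$. Starting from $\Delta=0$ and going through the prime factors of $k$, we end with one word having at most $m-m/k$ descents.

*Exchanging letters.* Index the words as $\tau_{i,l}$, with $1\le i\le p$ and $0\le l<s$. The distance between two permutations in $\mathfrak S_p$ is the least number of transpositions leading from one to the other. A *schedule* is a right-continuous step function $u\mapsto\pi_u$ from $[0,sn)$ to $\mathfrak S_p$. Its *length* $|\pi|$ is the sum of the distances across its jumps. It defines new words

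$$\tau^\pi_{i,l}(u)=\tau_{\pi_{ln+u}(i),\,l}(u).$$

These have at most $\Delta+|\pi|$ descents in total. To see this, fix $l$ and $u$. The new words pair the same $p$ left-hand letters with the same $p$ right-hand letters as the old ones. The two pairings differ by as many transpositions as the size of the jump of $\pi$ at $ln+u$. One transposition replaces pairs $(\alpha,\alpha'),(\beta,\beta')$ by $(\alpha,\beta'),(\beta,\alpha')$. It adds at most one descent, since adding two would require $\alpha>\beta'\ge\beta>\alpha'\ge\alpha$.

Let $Y_i(\pi)$ be the sum over $l$ of the values of $\tau^\pi_{i,l}$, minus $sy$. Then $\sum_iY_i(\pi)=0$. We shall find a schedule of length at most $(p-1)m$ with all $Y_i(\pi)=0$. The claim then follows by choosing the $i$ whose $s$ words have the fewest descents.

*Contracting schedules.* Let $\mathcal P_N$ be the set of schedules of length at most $N$, the distance between two schedules being the measure of the set where they differ. We show that the inclusion $\mathcal P_N\to\mathcal P_{N+1}$ is null-homotopic.

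Regard $\mathfrak S_j$ as the subgroup fixing $j+1,\dots,p$. Distances in $\mathfrak S_j$ agree with those in $\mathfrak S_p$. With the convention that $(j\ j)$ is the identity, define

$$r_j:\mathfrak S_j\to\mathfrak S_{j-1},\qquad r_j(\sigma)=(j\ \sigma(j))\,\sigma .$$

This is the usual deletion of $j$ from its cycle, and it moves $\sigma$ by distance at most 1.

It also does not increase distances. Let $\sigma'=(a\ a')\sigma$ in $\mathfrak S_j$. If $\sigma'(j)=\sigma(j)$, then $r_j(\sigma')r_j(\sigma)^{-1}$ is a conjugate of $(a\ a')$. Otherwise $\{a,a'\}=\{\sigma(j),\sigma'(j)\}$. In that case $r_j(\sigma')r_j(\sigma)^{-1}$ is supported in $\{a,a',j\}$ and fixes $j$, so it is the identity or a transposition.

Given $\pi\in\mathcal P_N$ with values in $\mathfrak S_j$, replace $\pi_u$ by $r_j(\pi_u)$ for $u<t$, and let $t$ go from $0$ to $sn$. This is continuous in $(\pi,t)$. Only the jump at $t$ can grow, and by at most 1, so the homotopy stays in $\mathcal P_{N+1}$. It ends in $\mathcal P_N$, with values in $\mathfrak S_{j-1}$. Performing it for $j=p,\dots,2$ contracts $\mathcal P_N$ to the identity schedule.

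*Applying Dold's theorem.* The group $\mathbb Z_p$ acts on schedules by right multiplication with a $p$-cycle. This preserves lengths and permutes the continuous maps $Y_i$ cyclically. Let $E_N$ be the join of $N+1$ copies of $\mathbb Z_p$, which is $(N-1)$-connected.

There is an equivariant map $E_N\to\mathcal P_N$ for every $N$. For $N=0$, take the orbit of a constant schedule. The space $E_{N+1}$ consists of $p$ cones over $E_N$, permuted by the group. The null-homotopy extends the map to one cone, with values in $\mathcal P_{N+1}$, and equivariance extends it to the others.

Take $N=(p-1)m$. The map $Y=(Y_1,\dots,Y_p)$ takes its values in the $N$-dimensional space of $p$-tuples of vectors of $\mathbb R^m$ with sum zero. As $p$ is prime, $\mathbb Z_p$ acts freely on the unit sphere of this space. If $Y$ had no zero on $\mathcal P_N$, then $Y/\|Y\|$ would give an equivariant map from $E_N$ to that sphere, contradicting Dold's theorem. □

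### A.3. From words to classifiers

A word may change letters in the middle of an example. Since each example has a single label, we can round in favor of all criteria at once.

**Lemma 12.** *Let $\Theta\subset[0,1)$ be finite, and let $y$ be an average of $k$ vectors $\operatorname{err}(h_\theta)$ with $\theta\in\Theta$, repetitions being allowed. Then some sequence in $\Theta^n$ with at most $m-\lceil m/k\rceil$ descents has a patch meeting $y$. One is found by examining at most $(n+1)^{m|\Theta|}$ sequences.*

**Proof.** For $u\in[i-1,i)$, set

$$V_\theta(u)=|h_\theta(x_i)-c(x_i)|\cdot(w_1(x_i),\dots,w_m(x_i)).$$

The constant word $\theta$ has value $\operatorname{err}(h_\theta)$. Take the word $\tau$ given by Lemma 11. Among the letters it uses on $[i-1,i)$, choose as $\theta_i$ one that classifies $x_i$ correctly if there is one, and any of them otherwise. The costs are nonnegative, so the patch meets $y$. The sequence is obtained by reading $\tau$ at increasing points, so it has no more descents than $\tau$.

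Finally, a sequence with at most $m-1$ descents is a concatenation of $m$ nondecreasing runs, possibly empty. Each run is determined by $|\Theta|$ multiplicities between $0$ and $n$. □

## Appendix B. Proofs of the results

### B.1. Proofs of Theorems 5 and 7(i)

By (A.2), some convex combination of at most $2n+1$ known vectors $\operatorname{err}(h_\theta)$ is at most $B$. Among the combinations respecting budgets $2,\dots,m$, minimize the first coordinate. This linear program has $m$ constraints besides nonnegativity. A basic optimal solution is therefore rational and supported on a set $\Theta$ of at most $m$ shifts, and its value $y$ satisfies $y\le B$.

Apply Lemma 12, taking for $k$ a common denominator of the coefficients. The size of $k$ does not affect the search. We obtain a sequence with at most $m-1$ descents whose patch meets $B$. Lemma 10 now proves Theorem 5.

In Theorem 7(i), the case $k=m$ follows from Theorem 5. Otherwise $k<m$ and $\rho\ge1+1/k$. Solve (A.1) with $d=0$, so that $b=0$, and let

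$$\Theta=\Big\{\frac1{k+1},\dots,\frac k{k+1}\Big\},\qquad \psi=\frac1k\sum_{\theta\in\Theta}h_\theta .$$

If $\psi(x)=j/k$, then $j/(k+1)\le\varphi(x)\le(j+1)/(k+1)$. Consequently

$$\psi\le(1+1/k)\,\varphi,\qquad 1-\psi\le(1+1/k)(1-\varphi),$$

and $\operatorname{err}(\psi)\le\rho B$. Apply Lemmas 12 and 10 with $y=\operatorname{err}(\psi)$. □

### B.2. Proof of Theorem 8

Minimizing $FP+\lambda FN$ over the up-sets of $X$ is a minimum cut problem [17]. Join the source to each positive example $x$ with capacity $\lambda w(x)$, and each negative example $x$ to the sink with capacity $w(x)$. Join $x$ to $y$ with infinite capacity whenever $x<y$. Only the source capacities depend on $\lambda$, and they increase linearly. For such a network, the algorithm of Gallo, Grigoriadis and Tarjan [10] computes in polynomial time a nested family of source sides that contains an optimum for each $\lambda\ge0$.

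Add $X$, which minimizes $FN$, to this family. Choose a linear extension in which all members of the family are final segments.

Every nonnegative linear form in $(FP,FN)$ attains its minimum over Horn programs on the family. By the separating hyperplane theorem, every mixture of Horn programs is dominated by a mixture of final segments. These have decrease 0 for the *total* order $x_1<\dots<x_n$. Apply Theorem 5 to that order, with $m=2$ and $d=0$; its existence statement extends to real budgets because there are finitely many classifiers. We obtain a dominating classifier with at most one fall along the list. Its values have the form $0^*1^*0^*1^*$. □

### B.3. Proofs of Theorems 6 and 7(ii), (iii)

We reduce from a weighted and weaker form of the $k$-partite problem of Bazzi and Norouzi-Fard [3].

**Definition 13.**

- *Name*: Layers$(\ell,\alpha,\varepsilon)$.
- *Instance*: Disjoint finite sets $L_1,\dots,L_\ell$, a rational probability measure $\mu_i$ on each $L_i$, and arcs from $L_i$ to $L_{i+1}$ for $i<\ell$.
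- *Question*: Distinguish the following cases.
  - *Yes*: some set $U$, closed under following arcs, has $|\mu_i(U\cap L_i)-\alpha|\le\varepsilon$ for all $i$.
  - *No*: any two sets of measure at least $\varepsilon$ in consecutive layers are joined by an arc.

**Lemma 14.** *For all $\ell\ge2$ and rationals $0<\varepsilon<\alpha\le1/2$, Layers$(\ell,\alpha,\varepsilon)$ is SSE-hard.*

The lemma is proved in Section B.5. Let $\rho<2$, and take $k$ and $e$ from Theorem 7. Then $k\ge2$, $e\ge1$ and $\rho(k-1)/k<1$. Choose a rational $0<\varepsilon<1/k$ so small that

$$B_0=\frac{k-1}k+k\varepsilon\quad\text{satisfies}\quad\rho B_0\le1-2\varepsilon.$$

Given an instance of Layers$(2e,1/k,\varepsilon)$, order its vertices by reachability. Label the odd layers positive and the even layers negative. Each odd layer $L_i$ receives its own criterion, with cost $\mu_i$. Since $e\le(k-1)\lceil m/k\rceil$, the even layers can be divided into $\lceil m/k\rceil$ groups, possibly empty, of at most $k-1$ layers each. Each group receives one criterion, with cost $\mu_i$ on each of its layers $L_i$. This makes $m$ criteria, and all have budget $B_0$.

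In the Yes case, the indicator of $U$ is nondecreasing. It costs at most $1-1/k+\varepsilon$ on an odd layer, and at most $(k-1)(1/k+\varepsilon)$ on a group. It therefore meets the budgets.

In the No case, suppose that $h$ costs at most $\rho B_0$ for every criterion. The set $C_i$ of correctly classified examples of $L_i$ has measure at least $2\varepsilon$. Let $Q_1=C_1$, and let $Q_{i+1}$ consist of the elements of $C_{i+1}$ that receive an arc from $Q_i$. If $\mu_i(Q_i)\ge\varepsilon$, then $\mu_{i+1}(C_{i+1}\setminus Q_{i+1})<\varepsilon$, so $\mu_{i+1}(Q_{i+1})>\varepsilon$. By induction, some path crosses all $2e$ layers through correctly classified examples. Hence $\operatorname{dec}(h)\ge e$, which proves Theorem 7(ii).

For Theorem 7(iii), apply the same construction to a path with one vertex per layer, with budgets $(k-1)/k$. They are met by accepting everything with probability $1/k$ and rejecting everything otherwise. A classifier meeting $\rho B$ can make no error, so it has $e$ falls.

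For Theorem 6, take $\rho=1$. Then $e=m-1$, and all even layers form one group. Below the whole sample, add a chain of $2d$ examples labeled $1,0,\dots,1,0$ from the bottom. Assign the positive ones to the first positive criterion and the negative ones to the negative criterion, each with a cost exceeding the budget. They must all be classified correctly. The Yes case now has a solution of decrease $d$, and in the No case every solution has decrease at least $d+m-1$.

For $m=2$, we reduce instead from Clique, as in [16]. Given a graph with edge set $E$ and an integer $s\ge2$ with $\binom s2\le|E|$, take one negative example per vertex. Take one positive example per edge, placed below its two endpoints. With unit costs, an up-set having $FP\le s$ and $FN\le|E|-\binom s2$ exists iff there is a clique of size $s$. Adding the chain of $2d$ examples as above finishes the proof. □

### B.4. Proof of Theorem 9

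(i) We use repeated subdivision, following the necklace splitting algorithm of Alon and Graur [2]. Maintain a partition of $x_1,\dots,x_n$ into intervals. Each interval carries a probability distribution on the at most $2n+1$ shifts of Section A.1, and the total expected cost is at most $B$. An interval is either *frozen*, with a single shift, or *active*. By (A.2), we can start with one active interval.

In each round, replace the distributions of the active intervals by a vertex of the polytope of feasible choices. If there are $I$ active intervals, this vertex has at most $I+m$ nonzero coordinates. Thus at most $m$ intervals use more than one shift. Freeze the others. Split each remaining active interval into two nearly equal parts that inherit its distribution, unless it is a singleton.

After $\lceil\log_2n\rceil$ rounds, there are at most $1+m\lceil\log_2n\rceil$ intervals, and the active ones are singletons. Give each of these a shift in its support that minimizes its error. No cost increases, and the resulting sequence has at most $m\lceil\log_2n\rceil$ descents. Apply Lemma 10.

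(ii) Take a 3-CNF formula with $M$ clauses of three distinct literals each, on $N\le3M$ variables. Let $r=(NM+1)^{\lceil1/\varepsilon\rceil}$. For each variable $v$, create a separate chain

$$x_{v,1}<y_{v,1}<\dots<x_{v,r}<y_{v,r},$$

where the $x$'s are positive and the $y$'s negative. At level $i$, represent the literal $v$ by $x_{v,i}$ and the literal $\neg v$ by $y_{v,i}$. For each clause and each level, create a criterion with unit cost on the three representatives, and budget 2. Then $m=rM$ and $n=2rN\le6m$.

Given a satisfying assignment, accept the chains of the true variables. This classifier is nondecreasing. It is correct on the representatives of all true literals, so it meets the budgets.

Conversely, suppose that $h$ meets the budgets and $\operatorname{dec}(h)\le m^{1-\varepsilon}$. Since $Nm^{1-\varepsilon}<r$, there is a level $i$ at which no variable has both $h(x_{v,i})=1$ and $h(y_{v,i})=0$. Give each $v$ the value $h(x_{v,i})$. Every clause has a correctly classified representative at level $i$, and the corresponding literal is true. □

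### B.5. Proof of Lemma 14

We first build a Markov chain, and then unfold it into trees. Resampling inactive coordinates, and the variance bound it yields, are ideas of Raghavendra, Steurer and Tulsiani [20]. Manurangsi [13] used them for the two-layer case.

*A cited inequality.* For $f:\Sigma^R\to[0,1]$, let $I_i^{\le K}(f)$ be the total squared norm of the Efron–Stein components of $f$ whose index set contains $i$ and has size at most $K$. This quantity is convex in $f$, and $\sum_iI_i^{\le K}(f)\le K$. The following statement is a direct consequence of Dinur, Mossel and Regev [8, Theorem 3.1].

*Let $T$ be a symmetric Markov operator on a finite set $\Sigma$, all of whose nontrivial eigenvalues have modulus less than 1, and let $a>0$. There are $\gamma,\kappa\in(0,1)$ and an integer $K\ge1$ such that, for every $R$, if $f,g:\Sigma^R\to[0,1]$ have means at least $a$ and $\min\{I_i^{\le K}(f),I_i^{\le K}(g)\}<\kappa$ for all $i$, then $\langle f,T^{\otimes R}g\rangle\ge4\gamma$.*

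*Constants.* Choose an integer $u\ge\max\{64/\varepsilon^2,\,2\ell/\varepsilon,\,2/\alpha\}$, and let $\Sigma=\{1,\dots,u^2\}$. The *level* of $z\in\Sigma$ is $\max\{0,z-u^2+u\}$. A symbol is *active* if its level is positive, which happens with probability $1/u$. Let $T$ move from $z$ to each existing neighbor $z\pm1$ with probability $1/4$, and stay otherwise.

Take rational $\gamma,\kappa$ and $K$ as above for $a=\varepsilon/4$. Choose an integer $D\ge2$ with $(1-\gamma)^D\le\varepsilon/2$, and set

$$\nu=\frac{\varepsilon}{16uD^\ell},\qquad M=\frac{2K}{\kappa\nu},\qquad\eta=\min\Big\{\nu,\frac1{8uM^2}\Big\}.$$

Let $\delta$ be given by the hypothesis, and let $G$ be an instance on $V$, with $\delta|V|\ge2$ an integer. Let $R$ be the largest integer with $1-(1-\delta/u)^R\le\alpha$. Then $R\delta/u\le\ln2$ and $(R+1)\delta/u>\alpha$, so

$$1\le R\delta\le u.\tag{B.1}$$

*The chain.* Give $\Omega=(V\times\Sigma)^R$ the uniform measure, and write its points as $(A,z)$ with $A\in V^R$ and $z\in\Sigma^R$. Consider three random operations:

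1. Permute the $R$ coordinates uniformly.
2. Resample $A_i$ uniformly whenever $z_i$ is inactive.
3. Resample each $A_i$ uniformly with probability $\nu$, independently.

They are commuting symmetric Markov operators. Let $C$ be their product, and let $P=C\,(G\otimes T)^{\otimes R}\,C$.

*The layers.* Put $L_\ell=\Omega$ and $L_i=\Omega\times(L_{i+1})^D$ for $i<\ell$. An element of $L_i$ is a $D$-ary tree labeled by $\Omega$, with its root at stage $i$ and its leaves at stage $\ell$. It has an arc to each of its $D$ immediate subtrees. To sample from $\mu_i$, label the root uniformly. Then label the children of each node independently, by one step of $P$ from the label of that node. All exponents are constants, so the construction takes polynomial time.

*The Yes case.* Let $S$ be the set given by the hypothesis. Let $F(A,z)$ be the largest level of a symbol $z_i$ with $A_i\in S$, or 0 if there is none. By the choice of $R$ and by (B.1),

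$$\alpha-\frac1u\le\Pr[F\ge1]\le\alpha,\qquad\Pr[1\le F<\ell]\le\frac{R\delta(\ell-1)}{u^2}\le\frac{\ell-1}u.$$

Thus $\Pr[F\ge\ell]\ge\alpha-\varepsilon/2$.

Operations 1 and 2 preserve $F$, and $T^{\otimes R}$ changes it by at most 1. A step of $P$ can therefore change $F$ by more than 1 only if some vertex enters or leaves $S$ under $G$ or under one of the two applications of operation 3. From a uniform starting point, this has probability at most $R\delta(2\eta+4\nu)\le6u\nu$.

Let $U$ be the set of trees in which, for every $j$, all nodes at stage $j$ have $F\ge\ell+1-j$. This set is closed under following arcs. The root of such a tree has $F\ge1$, so $\mu_i(U\cap L_i)\le\alpha$. On the other hand, a tree belongs to $U$ if its root has $F\ge\ell$ and $F$ changes by at most 1 along each of its at most $D^\ell$ edges. Every label is uniformly distributed, so

$$\mu_i(U\cap L_i)\ge\alpha-\varepsilon/2-6u\nu D^\ell\ge\alpha-\varepsilon.$$

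*The No case.* First, every $W\subseteq V$ of measure at most $M\delta$ satisfies

$$\langle1_W,G1_W\rangle\le2M^2\eta\delta.\tag{B.2}$$

If $W$ has measure at most $\delta$, enlarge it to measure $\delta$. Otherwise, a random subset of $W$ of size $\delta|V|$ retains each pair of elements, distinct or not, with probability at least $1/(2M^2)$. Averaging gives (B.2).

Next, we show that

$$\langle f,Pg\rangle\ge\gamma\quad\text{for all }f,g:\Omega\to[0,1]\text{ with means at least }\varepsilon/2.\tag{B.3}$$

Write $f_A(z)=(Cf)(A,z)$ and $g_A(z)=(Cg)(A,z)$. Then $\langle f,Pg\rangle=\mathbb E\langle f_A,T^{\otimes R}g_{A'}\rangle$, where $(A,A')$ is a random edge of $G^{\otimes R}$. We check that the cited inequality applies with probability at least $1/4$.

Consider the means. For fixed $z$, take the Efron–Stein decomposition $(Cf)(\cdot,z)=\sum_Jf_{z,J}$ in the variable $A$. Because of operation 2, $f_{z,J}$ vanishes unless all $z_i$ with $i\in J$ are active. By the Cauchy–Schwarz inequality,

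$$\|\mathbb E_zf_{z,J}\|^2\le u^{-|J|}\,\mathbb E_z\|f_{z,J}\|^2.$$

Summing over $J\ne\emptyset$ shows that the mean of $f_A$ has variance at most $1/u$ over $A$. By Chebyshev's inequality, it is below $\varepsilon/4$ with probability at most $16/(u\varepsilon^2)\le1/4$. The same holds for $g_{A'}$.

Consider the influences. Let $\bar f$ be the image of $f$ under operators 1 and 2. It is invariant under permutations of the coordinates, and $f_A=\mathbb E\,\bar f(\tilde A,\cdot)$, where $\tilde A$ comes from $A$ by operation 3. Fix $A_2,\dots,A_R$ and let $A_1$ be uniform. Condition on the set $Z\subseteq\{2,\dots,R\}$ of resampled coordinates. The coordinates of $\tilde A$ in $Z\cup\{1\}$ are then independent and uniform, so they have equal expected influence on $\bar f(\tilde A,\cdot)$. By convexity,

$$\mathbb E_{A_1}I_1^{\le K}(f_A)\le\mathbb E\,\frac K{|Z|+1}\le\frac K{\nu R}.$$

By Markov's inequality and (B.1), the vertices $A_1$ with $I_1^{\le K}(f_A)\ge\kappa$ form a set of measure at most $M\delta/2$. The same holds for $g$, given $A'_2,\dots,A'_R$. The edge $(A_1,A'_1)$ is independent of the other coordinates. Applying (B.2) to the union of the two sets, both first influences reach $\kappa$ with probability at most $2M^2\eta\delta$. By symmetry, this happens for some coordinate with probability at most $2M^2\eta R\delta\le1/4$.

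The three bad events have total probability at most $3/4$, which proves (B.3).

Finally, let $Q\subseteq L_{i+1}$ have measure at least $\varepsilon$. Let $g(\omega)$ be the probability that a tree of $L_{i+1}$ with root label $\omega$ belongs to $Q$. The set $\{\omega:(Pg)(\omega)<\gamma\}$ has measure less than $\varepsilon/2$, since otherwise its indicator would contradict (B.3). The trees of $L_i$ with no arc to $Q$ therefore have measure

$$\mathbb E_\omega\big(1-(Pg)(\omega)\big)^D<\varepsilon/2+(1-\gamma)^D\le\varepsilon.$$

Hence every subset of $L_i$ of measure at least $\varepsilon$ has an arc to $Q$. □
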